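# Stability of Q-Club Sets in Stochastic Games by an Exchange Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbadi, Laraki and Mertikopoulos proved that a state-action set which is *closed under Q-better replies* (Q-club) spans a stochastically asymptotically stable set of policies under regularized policy gradient learning. Their proof builds an energy function from convex duality and applies a general stochastic Lyapunov theorem to it. We give a short proof of the full statement which needs neither. It rests on an exchange argument: the excluded actions can gain probability only if the score of one of them has *grown by more* than the score of an allowed action. Stability and attraction then follow from one induction and one maximal inequality, for steep and non-steep regularizers alike. The same argument extends the theorem to small constant step sizes and yields convergence rates on a whole neighborhood of the set.

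## 1 Introduction

In a stochastic game [13], the players' actions determine both their rewards and the state in which they meet next. Stationary equilibria of such games are hard to compute [5], so general guarantees for learning tend to be local, as in the analysis of policy gradient near stable Nash policies by Giannou et al. [6]. Abbadi, Laraki and Mertikopoulos [1] recently obtained a setwise guarantee. Adapting the *club* sets of Ritzberger and Weibull [11], they call a state-action set *Q-club* if, throughout the face of policies that it spans, allowed actions have larger Q-values than excluded ones. Their main result [1, Theorem 2] is that this face is stochastically asymptotically stable.

The natural approach to such a result is to compare scores. Near the face, each excluded action loses ground to each allowed one, and an action whose score lags far behind is rarely played. Mertikopoulos and Sandholm [9] used this reasoning for dominated strategies, and Boone and Mertikopoulos [3] used it for club sets in normal-form games. However, a policy can be close to the face without all these score gaps being favorable. For instance, suppose that the third of three actions is excluded. The softmax of $(2L,0,L)$ approaches the face as $L\to\infty$, although the excluded action leads an allowed one by $L$. Requiring all gaps to be favorable at the outset therefore does not give a neighborhood of the face.

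Later work met this obstacle with other energy functions. Cauvin et al. [4] identified the problem with the initialization domain of [3], and repaired it in continuous time for steep regularizers. Abbadi et al. [2] covered non-steep regularizers by means of the *Fenchel gap*. The proof in [1], which is the only proof of the theorem known to us, combines this gap with a strengthening of the stochastic approximation argument of Mertikopoulos et al. [8]. This raises the following question:

*Can score comparisons alone establish stability on a full neighborhood of the face?*

They can, if one compares the *increments* of the scores since the first episode instead of their levels. Our contributions are as follows.

1. We bound the probability that the excluded actions can gain under a score increment, uniformly in the starting score (Lemma 1). The proof adds two first-order optimality conditions.
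2. We deduce [1, Theorem 2] at full strength (Theorem 1). No result of [1] is used, and the only probabilistic tool is the Kolmogorov–Doob maximal inequality.
3. A change of weights in the same proof gives stability under small constant step sizes, with rates, and also recovers the rate theorem [1, Theorem 3] (Theorem 2).
4. We show by example that the theorem fails if the regularizer is strongly convex but not decomposable.

## 2 Preliminaries

**The game.** We use the model of [1]. There are finite sets of players $\mathcal N$, states $\mathcal S$ and actions $\mathcal A_i$, and we put $A=\max_i|\mathcal A_i|$. An episode begins at a state drawn from $\rho\in\Delta(\mathcal S)$. When the action profile $\alpha$ is played at $s$, player $i$ earns $r_i(s,\alpha)\in[-1,1]$ and play moves to $s'$ with probability $P(s'\mid s,\alpha)$. With the remaining probability, which is at least some fixed $\zeta>0$, the episode ends.

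**Policies and values.** The policy space is $\Pi=\prod_i\Delta(\mathcal A_i)^{\mathcal S}$, with the $\ell_1$ distance. The score space is $\mathcal Y=\prod_i\mathbb R^{\mathcal S\times\mathcal A_i}$, with the $\ell_\infty$ norm. Let $P^\pi$ and $r_i^\pi$ be the transition matrix and the expected reward vector when the players randomize independently according to $\pi\in\Pi$. The values, visitation counts and Q-values are

$$V_i(\pi)=\sum_{t\ge0}(P^\pi)^t r_i^\pi,\qquad d^\pi_\rho=\sum_{t\ge0}\rho^\top(P^\pi)^t,$$

$$Q_i^\pi(s,\alpha_i)=\sum_{\alpha_{-i}}\pi_{-i}(\alpha_{-i}\mid s)\Big[r_i(s,\alpha)+\sum_{s'}P(s'\mid s,\alpha)V_{i,s'}(\pi)\Big].$$

As in [1], we assume that $d_\rho^\pi(s)>0$ for all $\pi$ and $s$. The *policy gradient field* $v\colon\Pi\to\mathcal Y$ has coordinates

$$v^s_{i\alpha_i}(\pi)=d_\rho^\pi(s)\,Q_i^\pi(s,\alpha_i).\tag{1}$$

The two series above have terms that are polynomial in $\pi$ and bounded by $(1-\zeta)^t$, so $v$ is continuous.

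## 3 Regularized policy gradient learning

**The mirror map.** Each player-state pair $(i,s)$ carries a *kernel* $\theta=\theta_i^s$. It is continuous on $[0,1]$, continuously differentiable on $(0,1]$, and satisfies $\theta''\ge K$ on $(0,1)$ for a common constant $K>0$. We write $\theta'(0)=\lim_{x\downarrow0}\theta'(x)\in[-\infty,\infty)$, which is also the right derivative at $0$. The kernel is *steep* if $\theta'(0)=-\infty$. The mirror map $\psi\colon\mathcal Y\to\Pi$ acts on each pair separately:

$$\psi_i^s(y)=\operatorname*{arg\,max}_{p\in\Delta(\mathcal A_i)}\ \sum_{\alpha\in\mathcal A_i}\big[y^s_{i\alpha}p_\alpha-\theta_i^s(p_\alpha)\big].\tag{2}$$

We also use the *rate function*

$$\varphi(u)=\sup\{x\in(0,1]:(\theta_i^s)'(x)\le u\text{ for some }(i,s)\},\qquad\sup\varnothing=0,$$

which agrees with that of [1] when all kernels are equal. It is nondecreasing. It tends to $0$ at $-\infty$, because $\varphi(u)\le x$ whenever $u<\min_{i,s}(\theta_i^s)'(x)$.

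**The recursion.** Scores and policies evolve according to

$$Y_{n+1}=Y_n+\gamma_n\big(v(\pi_n)+U_n+b_n\big),\qquad\pi_n=\psi(Y_n).\tag{RPG}$$

For a filtration $(\mathcal F_n)$, the score $Y_n$ and the bias $b_n$ are $\mathcal F_n$-measurable, the noise $U_n$ is $\mathcal F_{n+1}$-measurable, and

$$\|b_n\|_\infty\le B_n,\qquad\mathbb E[U_n\mid\mathcal F_n]=0,\qquad\mathbb E[\|U_n\|_\infty^2\mid\mathcal F_n]\le\sigma_n^2.$$

The bound on a moment of order at least two assumed in [1] implies the last condition by Jensen's inequality. The schedules are deterministic and of the form

$$\gamma_n=\gamma n^{-\ell_\gamma},\qquad B_n=\mathcal O(n^{-\ell_b}),\qquad\sigma_n=\mathcal O(n^{\ell_\sigma}).$$

As in [1], the implicit constants are uniform over base step sizes $\gamma$ in a bounded interval, so we may take $B_n$ and $\sigma_n$ independent of $\gamma$. We write $\Gamma_n=\sum_{k=1}^n\gamma_k$ and $\Gamma_0=0$.

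## 4 From score increments to setwise stability

### 4.1 Q-club sets and stochastic stability

A *state-action set* $\mathcal B$ specifies a nonempty set $\mathcal B_i(s)\subseteq\mathcal A_i$ of *allowed* actions at each pair $(i,s)$. The other actions are *excluded* at that pair. Its span is the face $\operatorname{span}(\mathcal B)=\prod_{i,s}\Delta(\mathcal B_i(s))$ of $\Pi$.

**Definition 1** ([1]). The set $\mathcal B$ is *Q-club* if $Q_i^\pi(s,\alpha)<Q_i^\pi(s,\beta)$ whenever $\pi\in\operatorname{span}(\mathcal B)$, $\alpha\notin\mathcal B_i(s)$ and $\beta\in\mathcal B_i(s)$.

**Assumption 1.** The exponents satisfy $\ell_\gamma\in(1/2,1]$, $\ell_b>0$, $\ell_\sigma<1/2$, $\ell_\gamma+\ell_b>1$ and $\ell_\gamma-\ell_\sigma>1/2$.

The following is [1, Theorem 2], with stability and attraction asserted on a single event. Neighborhoods are relative to $\Pi$.

**Theorem 1.** *Under Assumption 1, the span of a Q-club set $\mathcal B$ is stochastically asymptotically stable. More precisely, for every neighborhood $\mathcal U$ of $\operatorname{span}(\mathcal B)$, there is a neighborhood $\mathcal V$ of $\operatorname{span}(\mathcal B)$ with the following property. For every $\eta\in(0,1)$, there is $\bar\gamma>0$ such that*

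$$\mathbb P\big(\pi_n\in\mathcal U\text{ for all }n\ge1,\text{ and }\operatorname{dist}_1(\pi_n,\operatorname{span}(\mathcal B))\to0\big)\ge1-\eta$$

*whenever $\gamma\in(0,\bar\gamma]$ and $\psi(Y_1)\in\mathcal V$.*

If no action is excluded, the span is $\Pi$ and the claim is trivial. We assume from now on that some action is excluded.

### 4.2 The exchange argument

Define the *excluded mass* of a policy $\pi$ and the *gain* of a score increment $z$ by

$$m(\pi)=\max_{i,s}\sum_{\alpha\notin\mathcal B_i(s)}\pi_i(\alpha\mid s),\qquad g(z)=\max_{i,\,s,\ \alpha\notin\mathcal B_i(s),\ \beta\in\mathcal B_i(s)}\big(z^s_{i\alpha}-z^s_{i\beta}\big).$$

The function $m$ is continuous and vanishes exactly on $\operatorname{span}(\mathcal B)$. Moving the excluded mass of each pair to an allowed action shows that

$$\operatorname{dist}_1(\pi,\operatorname{span}(\mathcal B))\le2|\mathcal N||\mathcal S|\,m(\pi).\tag{3}$$

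The function $g$ is a maximum of finitely many linear forms, so it is continuous, subadditive and positively homogeneous. It also satisfies $g(z)\le2\|z\|_\infty$.

**Lemma 1.** *Let $C=\max_{i,s}\{2(\theta_i^s)'(1)-(\theta_i^s)'(1/(2A))\}$. For all $y,z\in\mathcal Y$:*

(a) $m(\psi(y+z))\le m(\psi(y))+(A/K)\max\{g(z),0\}$.

(b) *If $m(\psi(y))\le1/2$, then $m(\psi(y+z))\le A\,\varphi(C+g(z))$.*

*Proof.* Fix a pair $(i,s)$, drop its indices, and let $p$ and $q$ be the components of $\psi(y)$ and $\psi(y+z)$ at this pair. Take an excluded action $\alpha$ with $q_\alpha>0$ and an allowed action $\beta$ with $p_\beta>0$. We can move a little mass from $\alpha$ to $\beta$ in $q$, or from $\beta$ to $\alpha$ in $p$. Neither move increases the corresponding objective in (2), so taking one-sided derivatives gives

$$\theta'(q_\alpha)-\theta'(q_\beta)\le(y_\alpha+z_\alpha)-(y_\beta+z_\beta),\qquad\theta'(p_\beta)-\theta'(p_\alpha)\le y_\beta-y_\alpha.$$

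Since $\theta'(q_\alpha)$ and $\theta'(p_\beta)$ are finite, these inequalities force $\theta'(q_\beta)$ and $\theta'(p_\alpha)$ to be finite too. Adding them eliminates $y$:

$$\big[\theta'(q_\alpha)-\theta'(p_\alpha)\big]+\big[\theta'(p_\beta)-\theta'(q_\beta)\big]\le z_\alpha-z_\beta\le g(z).\tag{4}$$

(a) Suppose that $q$ puts more mass than $p$ on the excluded actions, by an amount $\mu>0$. Then some excluded $\alpha$ has $q_\alpha-p_\alpha\ge\mu/A$, and some allowed $\beta$ has $p_\beta>q_\beta$. In particular, (4) applies to these actions. Its first bracket is at least $K\mu/A$ and its second is nonnegative, so $\mu\le(A/K)\,g(z)$.

(b) Some allowed $\beta$ has $p_\beta\ge1/(2A)$. For every excluded $\alpha$ with $q_\alpha>0$, inequality (4) and the monotonicity of $\theta'$ give $\theta'(q_\alpha)\le C+g(z)$. Hence $q_\alpha\le\varphi(C+g(z))$, and we sum over $\alpha$. ∎

To control the errors, we use the Kolmogorov–Doob inequality [14, §14.6]. It states that a real square-integrable martingale with $M_1=0$ satisfies $\mathbb P(\sup_n|M_n|>\lambda)\le\lambda^{-2}\sum_n\mathbb E[(M_{n+1}-M_n)^2]$ for every $\lambda>0$.

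**Lemma 2.** *If $\lambda>0$ and the deterministic weights $w_k\ge0$ satisfy $\sum_kw_kB_k\le\lambda$, then*

$$\mathbb P\Big(\sup_n\Big\|\sum_{k<n}w_k(U_k+b_k)\Big\|_\infty>2\lambda\Big)\le\frac{\dim\mathcal Y}{\lambda^2}\sum_kw_k^2\sigma_k^2.$$

*Proof.* The bias contributes at most $\lambda$ to the norm. Apply the Kolmogorov–Doob inequality to each coordinate of $\sum_{k<n}w_kU_k$ and take a union bound. ∎

*Proof of Theorem 1.*

**Step 1: The neighborhood.** By (1) and the Q-club property, the continuous function $g\circ v$ is negative on $\operatorname{span}(\mathcal B)$. The compact sets $\{m\le\varepsilon\}$ decrease to $\operatorname{span}(\mathcal B)$ as $\varepsilon\downarrow0$. Hence there are $\varepsilon\in(0,1]$ and $c>0$ such that

$$m(\pi)\le\varepsilon\quad\Longrightarrow\quad\pi\in\mathcal U\ \text{ and }\ g(v(\pi))\le-c.\tag{5}$$

Set $\mathcal V=\{m<\varepsilon/2\}$ and $\delta=K\varepsilon/(2A)$.

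**Step 2: The errors.** Let $\xi_n=\sum_{k<n}\gamma_k(U_k+b_k)$. Assumption 1 gives $\sum_k\gamma_kB_k=\mathcal O(\gamma)$ and $\sum_k\gamma_k^2\sigma_k^2=\mathcal O(\gamma^2)$. Apply Lemma 2 with $w_k=\gamma_k$ and $\lambda=\delta/4$. It provides $\bar\gamma>0$, independent of $Y_1$, such that for $\gamma\le\bar\gamma$, with probability at least $1-\eta$, we have $g(\xi_n)\le\delta$ for all $n$. We work on this event.

**Step 3: Stability and attraction.** Let $\psi(Y_1)\in\mathcal V$, and suppose that $m(\pi_k)\le\varepsilon$ for all $k<n$. Summing (RPG), and using (5) with the subadditivity and homogeneity of $g$, we get

$$g(Y_n-Y_1)\le g(\xi_n)+\sum_{k<n}\gamma_k\,g(v(\pi_k))\le\delta-c\,\Gamma_{n-1}.\tag{6}$$

Lemma 1(a), with $y=Y_1$ and $z=Y_n-Y_1$, then gives $m(\pi_n)\le\varepsilon/2+A\delta/K=\varepsilon$. By induction, (6) holds and $\pi_n\in\mathcal U$ for every $n$. Since $\Gamma_n\to\infty$, Lemma 1(b) yields

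$$m(\pi_n)\le A\,\varphi(C+\delta-c\,\Gamma_{n-1})\to0,$$

and (3) completes the proof. ∎

**Comparison with the energy method.** The proof in [1] passes through ten intermediate statements (Proposition C.1, Lemmas C.1, C.2, D.1, D.2 and F.2–F.5, and Theorem D.1). They show that the Fenchel gap is smooth, that it tends to zero exactly when the policies approach the face, and that it dissipates. A stopped second-order expansion then gives stability, and supermartingale convergence gives attraction. In the proof above, the score increments are summed before any nonlinear map is applied. There is thus no Taylor remainder, and the noise martingale has deterministic weights and needs no stopping. Convex conjugates and Lipschitz estimates are not needed either.

**Origin of the ingredients.** The linear forms defining $g$ are the energies of [3]. Step 1 is a qualitative version of [1, Lemma F.4], and an induction on score gaps also drives the rate theorem of [1]. Lemma 1(b) is a variant of the usual passage from score gaps to probabilities, found in [3, 9] and in [1, Lemma F.6].

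What we add is Lemma 1(a) and its application to $Y_n-Y_1$. The idea behind it is familiar in other settings. Pairing a coordinate that rises with one that falls is the exchange technique of discrete convex analysis [10]. For gross substitutes [7], Segal-Halevi et al. [12] show that demand flows toward the goods whose prices rise least, and Lemma 1(a) is a quantitative analogue on the simplex. A different monotonicity property, which compares two action sets at one fixed score, appears in [1, Lemma F.2].

### 4.3 Strong convexity is not enough

Inequality (4) relies on the regularizer being a sum over actions, and Theorem 1 is false without this structure. Consider one player, one state and three actions, each of which ends the episode, with rewards $1$, $0$ and $-1$. Then $v\equiv(1,0,-1)$, and the first two actions form a Q-club set. Replace the sum of kernels in (2) by

$$h(p)=\tfrac12(p_1-p_3)^2+\tfrac12(p_1-2p_3)^2,$$

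which is strongly convex on the simplex. For $t\in[0,1/3]$, the objective $t(p_1-p_3)-h(p)$ is maximized when $p_1-p_3=t$ and $p_1=2p_3$. Thus $\psi(tv)=(2t,1-3t,t)$.

With exact feedback and $Y_1=0$, play starts on the face and $Y_n=\Gamma_{n-1}v$. For every $\gamma\le1/6$, some $\Gamma_{n-1}$ lies in $[1/6,1/3]$, and the excluded action then has probability at least $1/6$. The face is therefore unstable.

### 4.4 Fast convergence from a neighborhood

The drift in (6) can absorb errors that grow like a small multiple of $\Gamma_n$. This lets us treat the wider class of schedules for which [1] proves rates.

**Assumption 2.** The exponents satisfy $\ell_\gamma\in[0,1]$ and $\ell_b>0$. Moreover, $\ell_\sigma<1/2$ if $\ell_\gamma<1$, and $\ell_\sigma\le1/2$ if $\ell_\gamma=1$.

**Theorem 2.** *Under Assumption 2, let $\mathcal B$ be Q-club and let $\mathcal U$ be a neighborhood of its span. There are a neighborhood $\mathcal V$ of the span and constants $c_0,c_2>0$ and $c_1\in\mathbb R$ such that, for every $\eta\in(0,1)$, the event*

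$$\pi_n\in\mathcal U\quad\text{and}\quad\operatorname{dist}_1(\pi_n,\operatorname{span}(\mathcal B))\le c_0\,\varphi(c_1-c_2\Gamma_{n-1})\qquad\text{for all }n\ge1\tag{7}$$

*has probability at least $1-\eta$ in each of the following cases.*

(a) *$\psi(Y_1)\in\mathcal V$, and $\gamma$ is below a positive threshold depending on $\mathcal U$ and $\eta$.*

(b) *$\gamma>0$ is arbitrary, and $Y_1$ lies in a certain nonempty, open, convex and unbounded set $\mathcal D\subseteq\mathcal Y$ depending on $\mathcal U$, $\eta$ and $\gamma$.*

The proof is in Appendix A. Part (b) recovers [1, Theorem 3], whose initialization domain need not cover a neighborhood of the face. Part (a) gives the same rates on a neighborhood, together with stability, and it includes small constant step sizes.

For the entropic kernel $\theta(x)=x\log x$, we have $\varphi(u)\le e^{u-1}$, so the distance decays exponentially in $\Gamma_{n-1}$. For non-steep kernels, such as $\theta(x)=x^2/2$, the function $\varphi$ vanishes below a finite threshold, so play lies on the face after finitely many episodes.

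## 5 Concluding remarks

The game enters our proofs through two facts only: $v$ is continuous, and on the face it ranks each allowed action strictly above each excluded one. Theorems 1 and 2 therefore hold for any field on a finite product of simplices with these properties. The argument does use the whole ranking. It does not address the larger class of fixed sets of the state-action better-reply correspondence considered in [1], and it leaves open the problem, posed there, of characterizing the stable state-action sets.

## A Omitted proof from Section 4

This appendix is not needed for Theorem 1. The summation by parts below is the classical device behind Kronecker's lemma, and it plays the role that the Hájek–Rényi inequality has in [1, Lemma F.8].

*Proof of Theorem 2.* Take $\varepsilon$, $c$, $\delta$ and $\mathcal V$ from Step 1 of the proof of Theorem 1, which does not involve the schedules. Put $\lambda=\min\{\delta/4,\,c/16\}$.

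**Step 1: Reweighting the errors.** For a parameter $R\ge1$, let $w_n=\gamma_n/(R+\Gamma_n)$. Then $w_n\le\min\{\gamma/R,\,u_n\}$, where $u_n=\gamma_n/\Gamma_n$ does not depend on $\gamma$. The step sizes are nonincreasing, so $u_n\le1/n$. If $\ell_\gamma=1$, we also have $u_n\le1/(n\log(n+1))$. Assumption 2 therefore gives $\sum_nu_nB_n<\infty$ and $\sum_nu_n^2\sigma_n^2<\infty$. By dominated convergence, both $\sum_nw_nB_n$ and $\sum_nw_n^2\sigma_n^2$ tend to $0$ as $\gamma/R\to0$.

Let $Z_n=\sum_{k<n}w_k(U_k+b_k)$. By Lemma 2, if $\gamma/R$ is small enough, then $\sup_n\|Z_n\|_\infty\le2\lambda$ with probability at least $1-\eta$. We work on this event. With $\xi_n$ as before, summation by parts gives

$$\xi_n=\sum_{k<n}(R+\Gamma_k)(Z_{k+1}-Z_k)=(R+\Gamma_{n-1})Z_n-\sum_{k<n}\gamma_kZ_k.$$

Consequently, for all $n$,

$$g(\xi_n)\le4\lambda(R+2\Gamma_{n-1})\le R\delta+\tfrac c2\,\Gamma_{n-1}.\tag{A.1}$$

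**Step 2: The induction.** Suppose that a reference score $y$ satisfies

$$\psi(y)\in\mathcal V\qquad\text{and}\qquad g(Y_1-y)\le(1-R)\delta.\tag{A.2}$$

If $m(\pi_k)\le\varepsilon$ for all $k<n$, then (5), (A.1) and (A.2) give

$$g(Y_n-y)\le g(Y_1-y)+g(\xi_n)-c\,\Gamma_{n-1}\le\delta-\tfrac c2\,\Gamma_{n-1},$$

and Lemma 1(a) yields $m(\pi_n)\le\varepsilon$. By induction, both bounds hold for all $n$. Now (5), Lemma 1(b) and (3) give (7) with $c_0=2|\mathcal N||\mathcal S|A$, $c_1=C+\delta$ and $c_2=c/2$.

**Step 3: The reference score.** For (a), take $R=1$, $y=Y_1$, and $\gamma$ small enough for Step 1. Then (A.2) holds because $g(0)=0$.

For (b), fix $\gamma$ and take $R$ large enough for Step 1. Choose a policy $\pi\in\mathcal V$ with full support, and set $y^s_{i\alpha}=(\theta_i^s)'(\pi_i(\alpha\mid s))$. The gradient of each concave objective in (2) vanishes at $\pi$, so $\psi(y)=\pi$. Hence (A.2) holds for every $Y_1$ in

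$$\mathcal D=\{Y\in\mathcal Y:g(Y-y)<(1-R)\delta\}.$$

This set is open and convex. It is nonempty and unbounded, since it contains every score obtained from $y$ by lowering all excluded coordinates by more than $(R-1)\delta$. ∎
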